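# Robust optimality and duality with finitely many scenarios for Gaussian perturbations of data of finite width

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the decision space is infinite-dimensional, optimality conditions for robust multiobjective problems contain weak\* closed convex hulls and may need infinitely many scenarios. We study such problems after a nondegenerate continuous Gaussian function of the scenario is added to the data. The uncertainty sets are arbitrary compact metric spaces. We assume that the scenario profiles of the decisions form a set of finite Gaussian width $w$ in the Cameron–Martin space and depend on the decision in a locally Lipschitz way. Then, for each reference point, almost surely all solutions of the associated minimax scalarization satisfy a Karush–Kuhn–Tucker condition with finitely many scenarios. The expected number of scenarios is at most $1+w$, and this bound is sharp for every $w$. No convexity or constraint qualification is required. In Asplund spaces the condition involves limiting subdifferentials without convex hulls. For convex data we also obtain strong duality with a finite-scenario dual problem and a dimension-free bound for sampled constraints.

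**Key words.** multiobjective program, robust optimization, finite reduction, Gaussian width, limiting subdifferential, duality

**AMS subject classifications.** 90C29, 90C34, 90C46, 49J52, 60G15

## 1. Introduction

A robust decision must withstand every scenario, but an optimality condition is useful only if it singles out a few of them. For decisions in $\mathbb R^n$, the theorems of Carathéodory and Helly show that $n+1$ scenarios are enough; see [3, 12]. This paper looks for a substitute when the decision ranges over a Banach space $X$.

Following Chuong [8], we consider the uncertain multiobjective problem

$$\min\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid g_i(x,\omega_i)\le 0,\ i=1,\dots,l\},\tag{UP}$$

where $u_k\in U_k$ and $\omega_i\in\Omega_i$. The uncertainty sets are nonempty compact metric spaces, and $l=0$ is allowed. Let $T$ be their disjoint union, and put $O:=U_1\cup\dots\cup U_m$. Let $\varphi(x,\cdot)$ be the function on $T$ that equals $f_k(x,\cdot)$ on $U_k$ and $g_i(x,\cdot)$ on $\Omega_i$. We assume that $\varphi(x,\cdot)\in C(T)$.

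For a perturbation $b\in C(T)$, put $F_k^b(x):=\max_{U_k}(\varphi(x,\cdot)+b)$. The robust counterpart is

$$\min\{F^b(x):=(F_1^b(x),\dots,F_m^b(x))\mid x\in C_b\},\tag{RP$_b$}$$

where $C_b:=\{x\in X\mid \varphi(x,t)+b(t)\le0\ \ \forall t\in T\setminus O\}$.

**Definition 1.1.** A point $\bar x\in C_b\cap D$ is *weakly efficient on* $D\subset X$ if no $x\in C_b\cap D$ satisfies $F_k^b(x)<F_k^b(\bar x)$ for all $k$. It is a *robust weakly efficient solution* if this holds with $D=X$, and a *local* one if it holds for some neighborhood $D$ of $\bar x$.

We also use the scalar problem

$$v(b):=\inf\Big\{\max_kF_k^b(x)\ \Big|\ x\in C_b\cap D\Big\}.\tag{S$_b$}$$

For $z\in\mathbb R^m$, let $\tilde z\in C(T)$ equal $z_k$ on $U_k$ and $0$ outside $O$. The points that are weakly efficient on $D$ are exactly the solutions of the problems $(\mathrm S_{b-\tilde z})$, as the reference point $z$ varies.

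Under compactness, Lipschitz and closedness assumptions, Chuong [8, Theorems 3.2 and 3.10] proved a multiplier rule in which each function contributes the weak\* closed convex hull of its active subgradients. A constraint qualification makes the objective multipliers nonzero. He removed the closure when $X$ is finite-dimensional, and when the data are Clarke regular in $x$ and concave in the scenario [8, Corollaries 3.5 and 3.11]. In general it cannot be removed (Example 3.9). Other approaches to infinite programs rely on closedness conditions or on nearly active scenarios [7, 17]. Known results for almost every right-hand side concern finitely many constraints [4, 9, 19], or countable compact index sets and finitely many variables [1].

Our purpose is to show that, after a Gaussian perturbation of the data, *Gaussian width takes over the role of dimension*. Under assumptions (H1) and (H2) of section 3, the solutions of the scalar problem almost surely satisfy a Karush–Kuhn–Tucker (KKT) condition with a finite number $N$ of scenarios, and

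$$\mathbb E\,N\le 1+w.\tag{1.1}$$

Here $w$ is the Gaussian width of the family $\{\varphi(x,\cdot)\mid x\in D\}$, measured in the Cameron–Martin space of the perturbation. The bound is sharp. The data may be nonconvex and nonsmooth in $x$, and no constraint qualification is needed.

The assumptions hold, for a suitable perturbation, whenever the data are Lipschitz in $x$ with values in a Sobolev space of sufficiently high order in a Euclidean parameter. The uncertainty sets themselves may be arbitrarily irregular (Corollary 3.7). On the other hand, the assumptions ask for more regularity in the scenario than [8] does. Also, for $m\ge2$ the conclusion covers almost every point of the efficient frontier, and we do not claim it for every point.

The closest precedents that we know come from statistics. Tsirelson [20] studied the projection of Gaussian noise onto a convex set of finite width and related its finite-dimensional faces to intrinsic volumes. Meyer and Woodroofe [15] used Stein's identity to study the expected dimension of the face that contains such a projection. These works concern metric projections onto convex sets. Our decision set and cost are arbitrary, the optimizer may jump, and we count scenarios rather than faces of the decision set.

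The main new step is Lemma 3.1. Moving the noise against the optimal response is an injective map, and it expands volume by a fixed factor for each additional scenario. Injectivity follows from the two-point exchange argument familiar from optimal transport [11]. Our use of almost-everywhere calmness in place of a constraint qualification follows Clarke [9]. To our knowledge, (1.1) is new even for linear programs.

Section 2 collects the tools. Section 3 proves the scenario bound and the optimality conditions, and shows that they are sharp. Section 4 treats duality.

## 2. Preliminaries

We write $\langle\mu,y\rangle:=\int y\,d\mu$ for a finite signed measure $\mu$ on $T$ and $y\in C(T)$. Throughout, $h$ is a centered Gaussian random element of $C(T)$ whose law has full support. Its covariance kernel is $R$, and its Cameron–Martin space is $(H,|\cdot|_H)$. Each $a\in H$ determines a centered Gaussian variable $\hat a$ of variance $|a|_H^2$, with $\mathbb E[\hat a\,h(t)]=a(t)$. We use the following standard facts [2, 14].

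**(G1)** The space $H$ is dense in $C(T)$, and its closed unit ball is compact in $C(T)$. Translations by elements of $H$ preserve the null sets of the law of $h$.

**(G2)** The function $R\mu:=\int R(\cdot,t)\,d\mu(t)$ belongs to $H$, and $\langle R\mu,a\rangle_H=\langle\mu,a\rangle$ for $a\in H$. The map $\mu\mapsto R\mu$ is injective, and it is weak\*-to-norm continuous on bounded sets.

**(G3)** Let $S\subset T$ be closed and nonempty. Then $h|_S$ has full support, and restriction maps $H$ contractively onto its Cameron–Martin space. The variable attached to $a|_S$ is $\mathbb E[\hat a\mid h|_S]$. If $S$ is finite, with covariance matrix $R_S$, then $h|_S$ is a standard Gaussian vector for the inner product $y^\top R_S^{-1}y'$.

**(G4)** If $Z$ is an $r$-Lipschitz function of a standard Gaussian vector, then $\mathbb E e^{sZ}\le \exp(s\,\mathbb EZ+s^2r^2/2)$.

The *Gaussian width* of a nonempty set $K\subset H$ is

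$$w(K):=\sup\Big\{\mathbb E\max_{a\in K'}\hat a\ \Big|\ K'\subset K\text{ finite and nonempty}\Big\}.$$

It is invariant under translations, and $\operatorname{diam}_HK\le\sqrt{2\pi}\,w(K)$. By (G3) and Jensen's inequality, restriction to a closed subset of $T$ does not increase it.

**Lemma 2.1** (see [18]). *A Lipschitz function $V:C(T)\to\mathbb R$ is almost surely Gâteaux differentiable at $b_0+h$, for every $b_0\in C(T)$.*

The set of points of differentiability is Borel, and the derivative $V'$ is weak\* Borel measurable on it. Since $V$ is Lipschitz, at such a point $b$ we have

$$V(b+\tau y)=V(b)+\tau\langle V'(b),y\rangle+o(\tau)\tag{2.1}$$

uniformly for $y$ in a compact subset of $C(T)$.

The symbol $\partial$ denotes the limiting subdifferential if $X$ is Asplund, and the Clarke subdifferential otherwise. We write $\partial_1$ for the subdifferential in $x$. The sum rules [16, Theorem 3.36] and [9, Proposition 2.3.3] give the next lemma.

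**Lemma 2.2.** *Let $\psi_1,\dots,\psi_N$ be Lipschitz near $\bar x$, let $\mu_j>0$, and put $\psi:=\sum_j\mu_j\psi_j$. If $\psi(x)\ge\psi(\bar x)-o(\|x-\bar x\|)$, then $0\in\sum_j\mu_j\partial\psi_j(\bar x)$.*

## 3. Robust optimality conditions

Fix a nonempty set $D\subset X$. We use two assumptions.

**(H1)** For $x\in D$,
$$\varphi(x,\cdot)=\varphi_0+c(x)\mathbf 1_O+a_x,$$
where $\varphi_0\in C(T)$, the function $c:D\to\mathbb R$ is bounded below, and $a_x\in H$. The set $K:=\{a_x\mid x\in D\}$ has finite width.

**(H2)** The set $D$ is open, and $x\mapsto(c(x),a_x)$ is locally Lipschitz from $D$ into $\mathbb R\times H$.

We put $w:=w(K)$ and $\Delta:=\operatorname{diam}_HK$. The term $c$ allows a cost common to all objectives to be left out of the width. Replacing $h$ by $\sigma h$ replaces $w$ by $w/\sigma$, so the perturbation may be arbitrarily small.

### 3.1. The number of scenarios

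This subsection uses only (H1). We start with a finite model.

**Lemma 3.1.** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $Q\subset\mathbb R^n$ be a polytope with support function $M$. Fix $\tau>0$, $y_0\in\mathbb R^n$, and finitely many pairs $(c_i,a_i)\in\mathbb R\times\mathbb R^n$. Among the minimizers $(i,\eta)$ of*

$$J(\xi;i,\eta):=c_i+\frac{|\eta|^2}{2\tau}+M(y_0+\xi+a_i-\eta),\qquad\eta\in\mathbb R^n,$$

*select the one with the smallest $i$. Then $\eta\in\tau Q$. Let $d$ be the dimension of the smallest face of $\tau Q$ containing $\eta$. Put*

$$A:=\bigcup_i(a_i-\tau Q),\qquad w_A:=\mathbb E\max_{a\in A}\langle\xi,a\rangle,\qquad r_A:=\max_{a\in A}|a|.$$

*Then, for all $s>0$,*

$$\mathbb E\,d\le w_A,\qquad \mathbb E(1+s)^{d/2}\le\exp\Big(\frac{sw_A+s^2r_A^2}{2}\Big).\tag{3.1}$$

*Proof.* For fixed $i$, the minimizer $\eta$ is unique. It is characterized by $\eta/\tau\in\partial M(y_0+\xi+a_i-\eta)$, which says that $\eta$ is the projection of $y_0+\xi+a_i$ onto $\tau Q$. For the selected pair, define

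$$a(\xi):=a_i-\eta,\qquad\Theta(\xi):=\xi-s\,a(\xi).$$

We claim that $\Theta$ is injective. Suppose that $\Theta(\xi)=\Theta(\xi')$, with selected pairs $(i,\eta)$ and $(i',\eta')$. Put

$$\delta:=a(\xi)-a(\xi'),\qquad y:=y_0+\xi+a(\xi),\qquad y':=y_0+\xi'+a(\xi').$$

Then $\xi-\xi'=s\delta$ and $y-y'=(1+s)\delta$. Hence

$$y-\delta=\frac{sy+y'}{1+s},\qquad y'+\delta=\frac{y+sy'}{1+s}.$$

The two numbers

$$J(\xi;i',\eta')-J(\xi;i,\eta)\qquad\text{and}\qquad J(\xi';i,\eta)-J(\xi';i',\eta')$$

are nonnegative by optimality. Their sum is $M(y-\delta)+M(y'+\delta)-M(y)-M(y')$, which is nonpositive by convexity. So both vanish, and each pair is optimal at both points. The selection rule gives $i=i'$, and uniqueness gives $\eta=\eta'$. Thus $\delta=0$ and $\xi=\xi'$.

Partition $\mathbb R^n$ into finitely many Borel sets on which $i$ and the smallest face containing $\eta$ are constant. On each of them, $\eta$ is the orthogonal projection of $y_0+\xi+a_i$ onto a fixed affine space of dimension $d$. Hence $\Theta$ agrees there with an affine map of determinant $(1+s)^d$. The images of these sets are disjoint, so their Gaussian measures add up to at most one. A change of variables yields

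$$\mathbb E\Big[(1+s)^d\exp\Big(s\langle\xi,a(\xi)\rangle-\frac{s^2}{2}|a(\xi)|^2\Big)\Big]\le1.\tag{3.2}$$

Let $Z:=\max_{a\in A}\langle-\xi,a\rangle$. This is an $r_A$-Lipschitz function of $\xi$ with mean $w_A$, and (3.2) implies

$$\mathbb E\big[(1+s)^de^{-sZ}\big]\le e^{s^2r_A^2/2}.$$

Jensen's inequality gives $\log(1+s)\,\mathbb E\,d\le sw_A+s^2r_A^2/2$. Dividing by $s$ and letting $s\downarrow0$ proves the first bound. The second follows from (G4) and the Cauchy–Schwarz inequality

$$\big(\mathbb E(1+s)^{d/2}\big)^2\le\mathbb E\big[(1+s)^de^{-sZ}\big]\,\mathbb E e^{sZ}.\qquad\blacksquare$$

We next pass to the infinite problem, with penalized constraints. For $\rho\in\mathbb N$, let $P_\rho$ be the weak\* compact convex set of measures $\mu\ge0$ with $\mu(O)=1$ and $\mu(T\setminus O)\le\rho$. Its support function is

$$M_\rho(y)=\max_Oy+\rho\max_{T\setminus O}y^+,$$

where the last term is zero if $T=O$. Define

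$$V_\rho(b):=\inf_{x\in D}M_\rho(\varphi(x,\cdot)+b).$$

By (H1), the function $V_\rho$ is finite. It is also Lipschitz and nondecreasing, and $V_\rho\le V_{\rho+1}\le v$. Since $V_\rho(b+y)\le V_\rho(b)+M_\rho(y)$, every Gâteaux derivative of $V_\rho$ belongs to $P_\rho$.

For $\mu\in P_\rho$, put

$$\nu_\rho(\mu):=\begin{cases}|\operatorname{supp}\mu|-1&\text{if }\mu(T\setminus O)<\rho,\\0&\text{otherwise.}\end{cases}$$

This function takes values in $[0,\infty]$ and is weak\* lower semicontinuous. Indeed, $O$ is open and closed, and the measures in $P_\rho$ with at most $j$ support points form a closed set.

**Proposition 3.2.** *Assume (H1). For $\rho\in\mathbb N$ and $b_0\in C(T)$, the variable $\nu:=\nu_\rho(V_\rho'(b_0+h))$ satisfies*

$$\mathbb E\,\nu\le w,\qquad\mathbb E(1+s)^{\nu/2}\le\exp\Big(\frac{sw+s^2\Delta^2}{2}\Big)\quad(s>0).\tag{3.3}$$

*Proof.* Write $P,M,V$ for $P_\rho,M_\rho,V_\rho$, and put $b:=b_0+h$. By moving one element of $K$ into $\varphi_0$, we may assume that $|a_x|_H\le\Delta$ for all $x\in D$.

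*Step 1: finite models.* Let $S_n\subset T$ be a finite set containing a $1/n$-net of each uncertainty set. Let $P^n$ be the set of measures in $P$ supported on $S_n$, and let $M^n$ be its support function. Then $M^n\le M$, and $M^n\to M$ uniformly on compact subsets of $C(T)$.

Since $\mathbb R\times C(T)$ is separable, there are increasing finite sets $D_n\subset D$ such that the pairs $(c(x),a_x)$ with $x\in\bigcup_nD_n$ are dense among those with $x\in D$.

Fix $\tau>0$. Apply Lemma 3.1 in $\mathbb R^{S_n}$, with the inner product of (G3), to

$$\xi=h|_{S_n},\qquad y_0=(\varphi_0+b_0)|_{S_n},\qquad Q=R_{S_n}P^n,$$

and to the pairs $(c(x),a_x|_{S_n})$, $x\in D_n$. The support function of $Q$ is $M^n$, and the norm of $R_{S_n}\mu$ is $|R\mu|_H$.

We obtain $x_n\in D_n$, a vector $\eta=\tau R_{S_n}\mu_n$ with $\mu_n\in P^n$, and a face dimension $d_{\tau,n}$. If $\mu_n(T\setminus O)<\rho$, the smallest face of $P^n$ containing $\mu_n$ has dimension $|\operatorname{supp}\mu_n|-1$. Thus in all cases

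$$\nu_\rho(\mu_n)\le d_{\tau,n}.\tag{3.4}$$

Moreover, $d_{\tau,n}$ satisfies (3.1) with

$$w_A\le w+\tau(1+\rho)\,\mathbb E\|h\|_\infty,\qquad r_A\le\Delta+\tau\max_{\mu\in P}|R\mu|_H.\tag{3.5}$$

*Step 2: the limit $n\to\infty$.* Fix a realization of $h$. Choose a subsequence along which $d_{\tau,n}$ tends to its lower limit and $\mu_n$ converges weak\* to some $\mu^\tau\in P$. By (3.4),

$$\nu_\rho(\mu^\tau)\le\liminf_{n\to\infty}d_{\tau,n}.\tag{3.6}$$

For $x\in D_n$ and $\eta\in H$, optimality in the finite model and (G3) give

$$c(x_n)+M^n(\varphi_0+a_{x_n}+b-\tau R\mu_n)+\frac\tau2|R\mu_n|_H^2\le c(x)+M(\varphi_0+a_x+b-\eta)+\frac{|\eta|_H^2}{2\tau}.$$

By (G1), the arguments of $M^n$ lie in a compact subset of $C(T)$. So the first two terms on the left add up to at least $V(b-\tau R\mu_n)-o(1)$. Let $n\to\infty$ along the subsequence, using (G2), and then take the infimum over $x\in\bigcup_nD_n$. This gives

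$$V(b-\tau R\mu^\tau)+\frac\tau2|R\mu^\tau|_H^2\le V(b-\eta)+\frac{|\eta|_H^2}{2\tau}\qquad\forall\eta\in H.\tag{3.7}$$

*Step 3: the limit $\tau\downarrow0$.* By Lemma 2.1, the derivative $\mu:=V'(b)$ exists almost surely. Take $\eta=\tau R\mu$ in (3.7). The set $RP$ is compact in $C(T)$, so (2.1) applies to both sides. After subtracting $V(b)$ and dividing by $\tau$, we get

$$-\langle R\mu,R\mu^\tau\rangle_H+\tfrac12|R\mu^\tau|_H^2\le-\tfrac12|R\mu|_H^2+o(1).$$

Thus $|R\mu^\tau-R\mu|_H\to0$. Since $R$ is continuous and injective on the compact set $P$, it follows that $\mu^\tau\to\mu$ weak\*. Lower semicontinuity and (3.6) now yield

$$\nu\le\liminf_{j\to\infty}\ \liminf_{n\to\infty}\ d_{1/j,n}\qquad\text{almost surely}.$$

Two applications of Fatou's lemma, with (3.1) and (3.5), prove (3.3). ∎

We can now restore the hard constraints.

**Theorem 3.3.** *Assume (H1). There is a Borel set $\mathcal G\subset C(T)$ with the following properties.*

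(i) *If $b\in\mathcal G$ and $v(b)<\infty$, there is a finitely supported measure $\mu_b$ such that $V_\rho(b)=v(b)$ and $V_\rho'(b)=\mu_b$ for all large $\rho$.*

(ii) *For every $b_0\in C(T)$, almost surely $b:=b_0+h\in\mathcal G$. Put $N:=|\operatorname{supp}\mu_b|$ if $v(b)<\infty$, and $N:=0$ otherwise. Then*

$$\mathbb E(N-1)^+\le w,\tag{3.8}$$

*and, for every $\alpha>0$,*

$$\mathbb P(N\ge1+w+\alpha)\le\exp\Big(-\frac{\alpha^2}{4(w+\alpha+2\Delta^2)}\Big).\tag{3.9}$$

*Proof.* By density, choose $e\in H$ with $e\ge1$ on $T$. The function $\underline v:=\sup_\rho V_\rho$ is Borel and nondecreasing. We claim that

$$\underline v(b)\le v(b)\le\underline v(b+se)\qquad(s>0).\tag{3.10}$$

The first inequality is clear. For the second, let $\lambda>\underline v(b+se)$. For each $\rho$ there is $x\in D$ with $M_\rho(\varphi(x,\cdot)+b+se)<\lambda$. The objective term is bounded below on $D$, so the constraint violation is at most $s$ when $\rho$ is large. Then $x\in C_b$ and $\max_kF_k^b(x)<\lambda$, which proves (3.10).

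Let $\mathcal N$ be the Borel set of those $b$ with $\underline v(b)<\infty$ for which $s\mapsto\underline v(b+se)$ is not both finite near $0$ and differentiable at $0$. By Lebesgue's theorem on monotone functions, $\mathcal N$ meets every line parallel to $e$ in a null set. Fubini's theorem and (G1) then show that $b_0+h\notin\mathcal N$ almost surely, for every $b_0$.

Let $\mathcal G_0$ be the set of $b\notin\mathcal N$ at which all $V_\rho$ are Gâteaux differentiable. By Lemma 2.1, almost surely $b_0+h\in\mathcal G_0$. By (3.10), $v=\underline v$ on $\mathcal G_0$.

Fix $b\in\mathcal G_0$ with $v(b)<\infty$. There are $\kappa,s_0>0$ such that

$$v(b-se)\ge\underline v(b-se)\ge v(b)-\kappa s\qquad(0\le s\le s_0).$$

Take $x\in D$, and let $s:=\max_{T\setminus O}(\varphi(x,\cdot)+b)^+$ be its constraint violation. If $s\le s_0$, then $x\in C_{b-se}$, and hence $\max_kF_k^b(x)\ge v(b)-\kappa s$. If $s>s_0$, the penalty exceeds $\rho s_0$, while the objective term is bounded below. Consequently $V_\rho(b)=v(b)$ for all $\rho$ from some integer $\rho_0$ on.

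For $\rho>\rho_0$, the nonnegative function $V_\rho-V_{\rho_0}$ vanishes at $b$ and is differentiable there. Therefore $V_\rho'(b)=V_{\rho_0}'(b)=:\mu_b$. As $\mu_b\in P_{\rho_0}$, we have $\nu_\rho(\mu_b)=|\operatorname{supp}\mu_b|-1$ for $\rho>\rho_0$. Thus, on $\mathcal G_0$,

$$(N-1)^+\le\liminf_{\rho\to\infty}\nu_\rho(V_\rho'(b)).$$

By Fatou's lemma, $(N-1)^+$ satisfies both bounds in (3.3). This proves (3.8) and allows us to take $\mathcal G:=\{b\in\mathcal G_0\mid N<\infty\}$.

Finally, put $j:=w+\alpha$. Markov's inequality and $\log(1+s)\ge s-s^2/2$ give

$$\mathbb P(N-1\ge j)\le\exp\Big(-\frac{s\alpha}2+\frac{s^2(j+2\Delta^2)}4\Big).$$

The choice $s=\alpha/(j+2\Delta^2)$ yields (3.9). ∎

### 3.2. Robust optimality in Asplund and Banach spaces

**Definition 3.4.** A point $\bar x\in C_b$ satisfies the *finite robust KKT condition* if there is a finitely supported measure $\mu\ge0$ with $\mu(O)=1$ such that

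$$0\in\sum_{t\in\operatorname{supp}\mu}\mu(\{t\})\,\partial_1\varphi(\bar x,t),\tag{3.11}$$

and every $t\in\operatorname{supp}\mu$ satisfies

$$\varphi(\bar x,t)+b(t)=\begin{cases}F_k^b(\bar x)&\text{if }t\in U_k,\\0&\text{if }t\notin O.\end{cases}\tag{3.12}$$

This implies the robust KKT condition of [8, Definition 3.7], with multipliers proportional to $\mu(U_k)$ and $\mu(\Omega_i)$. It is unchanged when $b$ is replaced by $b-\tilde z$.

**Theorem 3.5.** *Assume (H1) and (H2). If $b\in\mathcal G$, then every solution of $(\mathrm S_b)$ satisfies the finite robust KKT condition with the measure $\mu_b$.*

*In particular, fix $b_0\in C(T)$ and $z\in\mathbb R^m$. Almost surely, all solutions of $(\mathrm S_{b_0+h-\tilde z})$ satisfy this condition with one common measure. Its number $N$ of scenarios obeys (3.8) and (3.9), so that $\mathbb EN\le1+w$.*

*Proof.* Let $\bar x$ solve $(\mathrm S_b)$, and put $\bar y:=\varphi(\bar x,\cdot)+b$. Take $\rho$ as in Theorem 3.3(i), so that $M_\rho(\bar y)=v(b)=V_\rho(b)$. For $0<s<1$,

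$$V_\rho(b-s\bar y)\le M_\rho((1-s)\bar y)=(1-s)v(b).$$

Differentiating at $s=0$ gives $\langle\mu_b,\bar y\rangle\ge v(b)$. But $\bar y\le v(b)$ on $O$, $\bar y\le0$ outside $O$, and $\mu_b(O)=1$. Hence

$$\langle\mu_b,\bar y\rangle=v(b),\tag{3.13}$$

and both pointwise inequalities are equalities on $\operatorname{supp}\mu_b$. This proves (3.12).

For $x$ near $\bar x$, put $\delta_x:=\varphi(x,\cdot)-\varphi(\bar x,\cdot)$. Using $x$ in the infimum that defines $V_\rho(b-\delta_x)$, we obtain

$$V_\rho(b-\delta_x)\le M_\rho(\bar y)=V_\rho(b).$$

By (H2) and (G1), the quotients $\delta_x/\|x-\bar x\|$ lie in a compact subset of $C(T)$. So (2.1) gives

$$\langle\mu_b,\delta_x\rangle\ge-o(\|x-\bar x\|).$$

The measure $\mu_b$ has finite support, and each $\varphi(\cdot,t)$ is Lipschitz near $\bar x$. Lemma 2.2 now yields (3.11). The last assertion follows from Theorem 3.3(ii), applied to $b_0-\tilde z$. ∎

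We next let the reference point vary. The symbol $\mathcal H^{m-1}$ denotes Hausdorff measure.

**Corollary 3.6.** *Assume (H1) and (H2) on every open ball of $X$. Let $b_0\in C(T)$ and $b:=b_0+h$. Almost surely there is a set $Z\subset\mathbb R^m$ with $\mathcal H^{m-1}(Z)=0$ such that every robust weakly efficient solution $\bar x$ with $F^b(\bar x)\notin Z$ satisfies the finite robust KKT condition. If $X$ is separable, the same holds for local solutions. For $m=1$, the set $Z$ is empty.*

*Proof.* Let $\mathcal D$ be the family of open balls of integer radius about the origin. If $X$ is separable, add a countable base of open balls. Each solution under consideration is weakly efficient on some $D\in\mathcal D$. Let $\mathcal G_D$ be the corresponding set from Theorem 3.3.

Let $\pi$ be the orthogonal projection of $\mathbb R^m$ onto $\Lambda:=(1,\dots,1)^\perp$. By Fubini's theorem, almost surely

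$$b-\tilde z\in\bigcap_{D\in\mathcal D}\mathcal G_D\quad\text{for all }z\in\Lambda\setminus\Lambda_0,\qquad\text{where }\mathcal H^{m-1}(\Lambda_0)=0.\tag{3.14}$$

Let $Y_D$ be the set of values $F^b(\bar x)$ of the points that are weakly efficient on $D$. If $y,y'\in Y_D$, then $y-y'$ has a nonnegative coordinate and a nonpositive one. Hence $\|y-y'\|_\infty\le2\|\pi(y-y')\|_\infty$, so $\pi$ is bi-Lipschitz on $Y_D$. It follows that

$$Z:=\bigcup_{D\in\mathcal D}\big(Y_D\cap\pi^{-1}(\Lambda_0)\big)$$

is $\mathcal H^{m-1}$-null. A point $\bar x$ that is weakly efficient on $D$ solves $(\mathrm S_{b-\tilde z})$ for $z=\pi F^b(\bar x)$. Theorem 3.5 applies whenever $F^b(\bar x)\notin Z$. ∎

The next statement involves no random data. A subset of a separable Banach space is *prevalent* if its complement lies in a Borel set all of whose translates are null for one Borel probability measure [10, 13]. After translation and scaling, compact uncertainty sets in $\mathbb R^p$ can be regarded as disjoint subsets of the torus $\mathbb T^p$.

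**Corollary 3.7.** *Let the uncertainty sets be arbitrary disjoint compact subsets of $\mathbb T^p$. Let $r\ge0$ be an integer, and let $s>r+p$. Suppose that $\varphi(x,\cdot)=\Phi(x)|_T$, where $\Phi:X\to W^{s,2}(\mathbb T^p)$ is Lipschitz on bounded sets. Then the conclusions of Corollary 3.6 hold for a prevalent set of $b\in C^r(\mathbb T^p)$.*

*Proof.* Choose $\theta$ with $r+p/2<\theta<s-p/2$. Let $(e_n)_{n\in\mathbb Z^p}$ be the real Fourier basis, and put

$$h:=\sum_n(1+|n|)^{-\theta}\xi_ne_n,$$

with independent standard Gaussian variables $\xi_n$. For $r<\sigma<\theta-p/2$, the Bessel derivative of order $\sigma$ of $h$ has bounded pointwise variance. It therefore lies almost surely in every $L^q$ with $q<\infty$, and the Sobolev embedding theorem gives $h\in C^r(\mathbb T^p)$.

The Cameron–Martin space of $h$ is $W^{\theta,2}(\mathbb T^p)$. In it, a ball of $W^{s,2}(\mathbb T^p)$ has width at most a constant times

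$$\Big(\sum_n(1+|n|)^{-2(s-\theta)}\Big)^{1/2}<\infty.$$

By (G3), assumptions (H1) and (H2) hold for $h|_T$ on every open ball, with $c=0$ and $\varphi_0=0$. The set of $b$ satisfying (3.14) is Borel, and it contains $b_0+h$ almost surely for every $b_0$. ∎

The bound $1+w$ cannot be improved for any value of $w$.

**Example 3.8.** Fix $\beta>0$. Let $m=1$, $l=0$ and $T=\{1,\dots,n\}$ with $n\ge2$. Let $h$ be standard Gaussian, and put $\ell_n:=\mathbb E\max_th_t$. Take

$$D:=\Big\{x\in\mathbb R^n_+\ \Big|\ \sum_tx_t=\beta/\ell_n\Big\},\qquad\varphi(x,t):=-x_t.$$

Then $w=\beta$. The solution of $(\mathrm S_h)$ is $x_t=(h_t-\lambda)^+$, where $\lambda$ is determined by $x\in D$. Let $N_n$ be the number of $t$ with $h_t>\lambda$. Deleting any one of these scenarios lowers the optimal value.

In terms of the order statistics $h_{(1)}>h_{(2)}>\cdots$, we have $N_n>j$ exactly when

$$\sum_{i=1}^j\ell_n\,i\,(h_{(i)}-h_{(i+1)})<\beta.$$

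Since $\ell_n\sim\sqrt{2\log n}$, the summands converge jointly in law to independent exponential variables of mean one [21]. Hence $N_n-1$ converges in law to a Poisson variable of mean $\beta$, and

$$\liminf_{n\to\infty}\mathbb EN_n\ge1+w.$$

To satisfy (H2) as well, substitute $x_t=(\beta/\ell_n)\theta_t^2/|\theta|^2$ with $\theta\in\mathbb R^n\setminus\{0\}$. Condition (3.11) then forces $\mu$ to give equal mass to all $t$ with $x_t>0$. Almost surely these are all the worst-case scenarios, so every KKT measure has exactly $N_n$ atoms.

Neither the perturbation nor the finiteness of the width can be omitted.

**Example 3.9.** Let $X=\ell_2$, $m=1$ and $l=0$, and let $T=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. With independent standard Gaussian variables $\xi_0,\xi_1,\dots$, put $h(t):=\xi_0+2^{-t}\xi_t$ and $h(\infty):=\xi_0$.

(a) Let $\varphi(x,t):=\frac12\|x\|^2+4^{-t}(x_t+8^{-t})$ and $\varphi(x,\infty):=\frac12\|x\|^2$. Assumptions (H1) and (H2) hold on every open ball. For $b=0$, the solution is $\bar x_t=-8^{-t}$, and its only multiplier is $\mu(\{t\})=2^{-t}$. So the unperturbed problem needs infinitely many scenarios.

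(b) Define $\beta_t>0$ by

$$\mathbb P(\xi_t>\beta_t)=\frac1{(t+t_0)\log(t+t_0)},$$

and put $\mu_t:=(\xi_t-\beta_t)^+$. We have $\mathbb E\mu_t\le\mathbb P(\xi_t>\beta_t)/\beta_t$ and $\beta_t\sim\sqrt{2\log(t+t_0)}$. So we can fix $t_0$ large enough that $\sum_t\mathbb E\mu_t\le1/2$. Let

$$c(x):=\tfrac12\sum_t2^{-t}x_t^2,\qquad\varphi(x,t):=c(x)+2^{-t}(x_t-\beta_t),\qquad\varphi(x,\infty):=c(x).$$

Here $x\mapsto a_x$ is a linear isometry into $H$. On open balls, all parts of (H1) and (H2) hold except the finiteness of the width.

With probability at least $1/2$ we have $\sum_t\mu_t\le1$. On this event, place mass $\mu_t$ at $t$ and the remaining mass at $\infty$. This measure is a multiplier for $\bar x:=-(\mu_t)$, so $\bar x$ solves $(\mathrm{RP}_h)$ by convexity. Stationarity forces every multiplier at $\bar x$ to have mass $\mu_t$ at $t$. By the Borel–Cantelli lemma, almost surely infinitely many $\mu_t$ are positive.

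## 4. Robust duality in multiobjective optimization

The feasible set of the dual problem in [8] is described by weak\* closures over the worst-case sets. We use a Lagrangian dual whose feasible points involve only finitely many scenarios:

$$\max\Big\{y\in\mathbb R^m\ \Big|\ \sum_{k=1}^m\mu(U_k)\,y_k\le\inf_{x\in D}\langle\mu,\varphi(x,\cdot)+b\rangle\Big\}.\tag{DR$_b$}$$

The variables are $y$ and a finitely supported measure $\mu\ge0$ with $\mu(O)=1$. We write $y\prec y'$ if $y_k<y_k'$ for all $k$. A feasible pair $(y,\mu)$ is *weakly efficient* if no feasible pair $(y',\mu')$ has $y\prec y'$.

**Theorem 4.1** (weak robust duality). *If $x\in C_b\cap D$ and $(y,\mu)$ is feasible for $(\mathrm{DR}_b)$, then $F^b(x)\nprec y$.*

*Proof.* We have

$$\sum_k\mu(U_k)y_k\le\langle\mu,\varphi(x,\cdot)+b\rangle\le\sum_k\mu(U_k)F_k^b(x),$$

and the weights $\mu(U_k)$ sum to one. ∎

Following [8, Definition 3.8], we call the data *generalized convex at* $\bar x$ if for each $x\in X$ there is $\zeta\in X$ such that

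$$\varphi(x,t)-\varphi(\bar x,t)\ge\langle x^*,\zeta\rangle\qquad\forall x^*\in\partial_1\varphi(\bar x,t),$$

for every $t$ that maximizes $\varphi(\bar x,\cdot)+b$ over its own uncertainty set.

**Theorem 4.2** (strong robust duality). *Assume (H1). Fix $b_0\in C(T)$ and $z\in\mathbb R^m$, and put $b:=b_0+h$ and $b':=b-\tilde z$. Almost surely the following holds. Suppose that $v(b')<\infty$ and that one of these conditions is satisfied:*

(i) *the set $D$ is convex and each $\varphi(\cdot,t)$ is convex on $D$;*

(ii) *assumption (H2) holds, and $(\mathrm S_{b'})$ has a solution $\bar x$ at which the data are generalized convex.*

*Then $y:=z+v(b')(1,\dots,1)$ and $\mu:=\mu_{b'}$ form a weakly efficient pair for $(\mathrm{DR}_b)$. Deleting all scenarios outside $\operatorname{supp}\mu$ leaves the value of $(\mathrm S_{b'})$ unchanged. The number of scenarios kept obeys (3.8) and (3.9).*

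*Proof.* Almost surely $b'\in\mathcal G$. Put $y_x:=\varphi(x,\cdot)+b'$. We first show that

$$\langle\mu,y_x\rangle\ge v(b')\qquad\forall x\in D.\tag{4.1}$$

In case (i), the function $V_\rho$ is convex, because $M_\rho$ is convex and nondecreasing. For large $\rho$, Theorem 3.3(i) therefore gives

$$v(b')-\langle\mu,y_x\rangle\le V_\rho(b'-y_x)\le M_\rho(0)=0.$$

In case (ii), combining (3.11) with generalized convexity gives $\langle\mu,y_x\rangle\ge\langle\mu,y_{\bar x}\rangle$. The right side equals $v(b')$ by (3.13). This proves (4.1).

Inequality (4.1) says that $(y,\mu)$ is dual feasible. If $y\prec y'$, the definition of $v(b')$ provides $x\in C_b\cap D$ with $F^b(x)\prec y'$. By Theorem 4.1, no dual feasible pair has value $y'$.

Finally, let $x\in D$ satisfy the constraints indexed by $\operatorname{supp}\mu$. Then

$$\max_{O\cap\operatorname{supp}\mu}y_x\ge\langle\mu,y_x\rangle\ge v(b').$$

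So the reduced problem has value at least $v(b')$. The reverse inequality is immediate. ∎

Case (i) is a Helly-type theorem in which width replaces dimension. It needs neither a Slater condition nor the existence of a primal solution, and Example 3.8 shows that its count is sharp.

It also applies to sampled constraints. Let $t_1,t_2,\dots$ be independent and identically distributed points of $T\setminus O$, independent of $h$. Let $v_n$ be the value of $(\mathrm S_{b_0+h})$ when only the constraints $t_1,\dots,t_n$ are imposed.

**Corollary 4.3.** *Assume (H1) and condition (i) of Theorem 4.2. Then*

$$\mathbb P(v_n<v_{n+1}<\infty)\le\frac w{n+1}.$$

*Proof.* Condition on the sample, and apply Theorem 4.2 on $O\cup\{t_1,\dots,t_{n+1}\}$. By (G3), the width is at most $w$. The values involved agree almost surely with their versions $\underline v$, which are jointly Borel in $h$ and the sample.

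Call an index $j\le n+1$ essential if $v_{n+1}<\infty$ and removing the $j$th sample lowers the value. Distinct essential indices correspond to distinct points of $\operatorname{supp}\mu\setminus O$. There are at most $(N-1)^+$ such points, so the expected number of essential indices is at most $w$. By exchangeability, the index $n+1$ is essential with probability at most $w/(n+1)$. ∎

**Remark 4.4.** The exchangeability argument is that of Calafiore and Campi [5], whose bound has the number of decision variables in the numerator. Later work [6] replaces this number by the count of support constraints observed after the problem has been solved. For perturbed convex data of finite width, Theorem 4.2 bounds in advance the expected number of constraints that determine the optimal value, in every Banach space.
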